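# Exact Chance-Constrained Combinatorial Optimization with Scenarios and a Probability Oracle: A Tight Trade-off under Random Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many scenarios are needed to solve a randomly perturbed chance-constrained program in $n$ binary variables exactly, given $Q$ calls to a probability oracle. The deterministic constraints, the events and their distribution are arbitrary. The costs are independent, lie in $[-1,1]$, and have densities at most $\phi$. The risk level is uniform on an interval $[(1-\theta)\bar\epsilon,\bar\epsilon]$ on which the program is feasible, where $\theta,\bar\epsilon\le 1/2$. For a constant success probability, the answer is
$$\Theta\!\left(\frac{n^4\phi^2}{\theta^2\bar\epsilon\,\ln^3(Q+2)}\right).$$
A sample approximation with a slightly relaxed risk level and no-good cuts attains this bound. The lower bound holds for every method that accesses the distribution only through scenarios and the oracle, when $n$ is large, $2\le\phi\le2^{n/8}$ and $Q\le2^{n/4000}$. Our main tool is a sharp bound on the expected number of near-optimal points of an arbitrary binary set under random costs. For probabilistic partial set covering, the upper bound also holds at a fixed risk level if the coverage intensities are perturbed by a common factor. Our bounds count scenarios and oracle calls, not the time spent on the resulting integer programs.

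## 1. Introduction

A chance constraint [8] requires a decision to succeed with a prescribed probability. Let $\mathcal X\subseteq\{0,1\}^n$, let $\mathcal B(x)$ be the event that decision $x$ succeeds, and let $r(x)=1-\mathbb P(\mathcal B(x))$ be its *risk*. For a cost vector $b$ and a risk level $\epsilon$, we consider
$$v(\epsilon)=\min\{b^\top x:\ r(x)\le\epsilon,\ x\in\mathcal X\}.\tag{1.1}$$

Two kinds of information about $r$ may be available. A *scenario* is an independent draw of the uncertainty, and it tells us for every $x$ whether $\mathcal B(x)$ occurs. A *probability oracle* returns the exact value of $r(x)$ at one point. Wu and Küçükyavuz [17] combine the two. They solve a sample approximation, test its solution with the oracle, and add no-good cuts until the test is passed.

The output of their method is feasible, but it need not be optimal. In their experiments it is often optimal and sometimes more than 8% away. The number of oracle cuts ranges from zero to over 24,000 and depends strongly on the sample size. This raises three questions. When does such a method find the true optimum? How do oracle calls trade against scenarios? Can another method do better?

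Classical sampling theory answers the first question in terms of a gap that depends on the instance. Luedtke and Ahmed [12] show that, for finite $\mathcal X$, a sample approximation is exact with probability tending to one exponentially fast, provided that $\epsilon$ is separated from the relevant risk values. Kleywegt et al. [11] prove a similar statement for expected costs. These gaps can be exponentially small in $n$. Without a gap, a union bound over $\mathcal X$ controls the risk up to an error of order $\sqrt{\epsilon n/N}$ with $N$ scenarios.

In contrast, we use smoothed analysis [16], in which an adversary chooses the instance and its numerical data are then perturbed. We call $b$ *$\phi$-perturbed* if its entries are independent, lie in $[-1,1]$, and have densities at most $\phi$.

**Model (S).** Let $\theta,\bar\epsilon\in(0,1/2]$. The set $\mathcal X$, the events and their joint distribution are arbitrary, except that some $x\in\mathcal X$ has $r(x)\le(1-\theta)\bar\epsilon$. The vector $b$ is $\phi$-perturbed. The level $\epsilon$ is uniform on $[(1-\theta)\bar\epsilon,\bar\epsilon]$ and independent of $b$.

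Both perturbations are needed (Remark 3.2). With $N$ scenarios, our results depend on the quantity
$$K=\frac{n^4\phi^2}{\theta^2\bar\epsilon N}.\tag{1.2}$$
In Model (S), with $\bar\epsilon N$ at least a constant multiple of $n$, we prove the following for any constant success probability.

1. After a small relaxation of the sample risk level, the method of [17] finds the exact optimum with $\exp(O(K^{1/3}))$ oracle calls. If $K$ is a sufficiently small constant, the first sample solution is already optimal.
2. For fixed $\phi,\theta,\bar\epsilon$, the first sample solution costs at most $v(\epsilon)$, and its risk exceeds $\epsilon$ by $O((n/N)^{2/3}+N^{-1/2})$. The classical bound is $O((n/N)^{1/2})$.
3. In the parameter ranges of Theorem 3.1, no method improves the trade-off in item 1 or the rate $(n/N)^{2/3}$ in item 2, apart from constants. This holds even for monotone events. Stronger cuts derived from monotonicity and oracle values therefore cannot improve the general guarantee.

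The closest earlier results concern the structure of perturbed binary programs. The isolation lemma [13] and the winner-gap bounds of Beier and Vöcking [4] show that the best solution is usually separated from the second best. Röglin and Teng [15] extend this to the first few solutions, and Friedlander [10] studies the associated stability radius. Beier et al. [3] bound the expected number of Pareto-optimal solutions by $O(n^2\phi)$. Their bound, combined with uniform convergence, would give exactness with order $n^5\phi^2/(\theta^2\bar\epsilon)$ scenarios. That argument loses a factor of $n$ and gives no bound on the number of oracle calls for smaller samples.

We instead count all solutions within $\Delta$ of the optimum. Dey et al. [9] and Borst et al. [6] use such counts for random integer programs, where linear programming reduced costs turn the question into one about the full cube. The bound in [6] has the form $\exp(O(\sqrt{n\Delta}))$. A sublevel set of $r$ has no linear structure to exploit. We prove a bound for every binary set, and the full cube attains it exactly.

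Section 2 gives the algorithm, the counting inequality and the upper bounds. Section 3 proves the lower bounds. Section 4 treats probabilistic partial set covering at a fixed risk level. Section 5 discusses limitations and open questions.

## 2. A Sampling-Based Exact Method with a Probability Oracle

Fix $\gamma\in(0,1/5]$ and a known upper bound $\bar\epsilon\ge\epsilon$. Put
$$L=\ln(1/\gamma),\qquad \rho=\sqrt{\bar\epsilon/N},\qquad \delta=2\rho\sqrt L .$$
Let $\hat r(x)$ be the fraction of the $N$ scenarios in which $\mathcal B(x)$ fails. We use the standard binomial tail bounds
$$\mathbb P(\hat r\ge r+t)\le e^{-Nt^2/(2r+2t/3)},\qquad \mathbb P(\hat r\le r-t)\le e^{-Nt^2/(2r)}.\tag{2.1}$$

### 2.1. The Algorithm

**Algorithm 1.**

1. Draw $N$ scenarios. Start with no cuts.
2. Minimize $b^\top x$ over the points $x\in\mathcal X$ that satisfy $\hat r(x)\le\epsilon+\delta$ and all cuts. Call the solution the *incumbent* $\bar x$. If there is none, report failure.
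3. Call the oracle at $\bar x$. If $r(\bar x)\le\epsilon$, return $\bar x$.
4. Otherwise *reject* $\bar x$, add the cut $\sum_{j:\bar x_j=1}(1-x_j)+\sum_{j:\bar x_j=0}x_j\ge1$, and go to Step 2.

In Step 4 one may use any cut that removes $\bar x$ and no feasible point of (1.1), such as the strengthened cuts of [17]. Apart from the margin $\delta$, this is the sampling-based method of [17]. Relaxing the sample risk level to obtain a lower bound is an idea from [12].

**Proposition 2.1.** *Fix any feasible instance of (1.1), and let $\bar\epsilon N\ge L$. With probability at least $1-\gamma$, every incumbent costs at most $v(\epsilon)$ and Algorithm 1 returns an optimal solution.*

*Proof.* Let $x^*$ be optimal. Since $\delta\le2\bar\epsilon$, (2.1) gives
$$\mathbb P(\hat r(x^*)>\epsilon+\delta)\le\exp\!\left(-\frac{4\bar\epsilon L}{10\bar\epsilon/3}\right)\le\gamma .$$
Outside this event, $x^*$ is feasible in every execution of Step 2, so every incumbent costs at most $v(\epsilon)$. No incumbent repeats. The algorithm therefore stops at a feasible incumbent, which is optimal. ∎

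It remains to bound the number of rejections. Every rejected point is cheap, and it is unlikely to pass the sample test unless it is almost feasible. We next count such points.

### 2.2. A Sharp Bound on the Number of Near-Optimal Solutions

A family $\mathcal F\subseteq\{0,1\}^n$ *shatters* $D\subseteq\{1,\dots,n\}$ if $\{x_D:x\in\mathcal F\}=\{0,1\}^D$.

**Lemma 2.2** (Pajor [14]; see also [1]). *Every nonempty $\mathcal F\subseteq\{0,1\}^n$ shatters at least $|\mathcal F|$ sets, counting the empty set.*

**Theorem 2.3.** *Let $\mathcal S\subseteq\{0,1\}^n$ be nonempty, and let $b_1,\dots,b_n$ be independent with densities at most $\phi$. For $\Delta\ge0$, let $Z$ be the number of points $x\in\mathcal S$ with $b^\top x\le\min_{x'\in\mathcal S}b^\top x'+\Delta$. Then*
$$\mathbb E Z\le\sum_{d=0}^n\binom nd\frac{(2\phi\Delta)^d}{d!}.\tag{2.2}$$
*In particular, with $y=2n\phi\Delta$,*
$$\mathbb E(Z-1)\le y\,e^{2\sqrt y}\le e^{3\sqrt y}.\tag{2.3}$$

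*Proof.* Let $\mathcal F$ be the family counted by $Z$. By Lemma 2.2, it suffices to show that $\mathcal F$ shatters a given set $D$ of size $d\ge1$ with probability at most $(2\phi\Delta)^d/d!$. We may assume that $\mathcal S$ shatters $D$.

Condition on the costs outside $D$. For $s\in\{0,1\}^D$, define
$$h(s)=\min\Big\{\sum_{j\notin D}b_jx_j:\ x\in\mathcal S,\ x_D=s\Big\}.$$
If $\mathcal F$ shatters $D$, then all the numbers $h(s)+b_D^\top s$ lie in one interval of length $\Delta$. Comparing $s$ with its complement $\mathbf 1-s$, we find that $b_D$ belongs to the convex set
$$\Gamma=\big\{z\in\mathbb R^D:\ |h(s)-h(\mathbf 1-s)+z^\top(2s-\mathbf 1)|\le\Delta\ \text{ for all }s\in\{0,1\}^D\big\}.$$
This set does not depend on $b_D$.

If $z,z'\in\Gamma$, then $(z-z')^\top(2s-\mathbf 1)\le2\Delta$ for every $s$. The vectors $2s-\mathbf 1$ run through all sign vectors, so $\|z-z'\|_1\le2\Delta$. Thus $(\Gamma-\Gamma)/2$ lies in the $\ell_1$-ball of radius $\Delta$. The Brunn–Minkowski inequality gives
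$$\operatorname{vol}\Gamma\le\operatorname{vol}\frac{\Gamma-\Gamma}{2}\le\frac{(2\Delta)^d}{d!}.$$
The density of $b_D$ is at most $\phi^d$, and (2.2) follows.

For (2.3), observe that
$$\sum_{d\ge1}\frac{y^d}{(d!)^2}\le y\sum_{d\ge0}\frac{y^d}{(d!)^2}\le y\Big(\sum_{d\ge0}\frac{y^{d/2}}{d!}\Big)^2=y\,e^{2\sqrt y},$$
and that $y\le e^{\sqrt y}$. ∎

**Example 2.4.** Let $\mathcal S=\{0,1\}^n$, let the costs be uniform on $[-1/(2\phi),1/(2\phi)]$, and let $\Delta\le1/(2\phi)$. Flipping the coordinates in $D$ of the optimal point costs $\sum_{j\in D}|b_j|$. This is at most $\Delta$ with probability $(2\phi\Delta)^{|D|}/|D|!$. Hence (2.2) holds with equality.

### 2.3. The Number of Oracle Calls

For $\Lambda>0$, let $\mathcal C_\Lambda$ be the event that
$$v(\epsilon)-v(\epsilon+t)\le\Lambda t\qquad\text{for all }t>0.$$
On this event, $\Lambda$ bounds the saving per unit of additional risk.

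**Proposition 2.5.** *Let $b$ be $\phi$-perturbed. Let $\epsilon\le\bar\epsilon$ and the scenario distribution be fixed, or be drawn independently of $b$, so that (1.1) is feasible. Suppose that $\bar\epsilon N\ge64\max\{n,L\}$, and put*
$$\kappa=2n\phi\Lambda\rho,\qquad w_0=\max\{8\sqrt L,\ 27\kappa^{1/3}\}.$$
*With probability at least $\mathbb P(\mathcal C_\Lambda)-3\gamma$, all of the following hold.*

*(i) Algorithm 1 returns an optimal solution.*

*(ii) Every incumbent has cost at most $v(\epsilon)$ and risk at most $\epsilon+w_0\rho$.*

*(iii) At most $\gamma^{-1}\kappa w_0\,e^{2\sqrt{\kappa w_0}}$ incumbents are rejected.*

*Proof.* For $w>0$, define
$$\mathcal M(w)=\{x\in\mathcal X:\ b^\top x\le v(\epsilon),\ \ \epsilon<r(x)\le\epsilon+w\rho\}.$$
The set $\mathcal S=\{x\in\mathcal X:r(x)\le\epsilon+w\rho\}$ is independent of $b$, and its minimum cost is $v(\epsilon+w\rho)$. On $\mathcal C_\Lambda$, every point of $\mathcal M(w)$ is within $\Lambda w\rho$ of that minimum. So is an optimal solution of (1.1), which lies in $\mathcal S\setminus\mathcal M(w)$. Therefore (2.3) gives
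$$\mathbb E\big[|\mathcal M(w)|\,\mathbf 1_{\mathcal C_\Lambda}\big]\le\kappa w\,e^{2\sqrt{\kappa w}}\le e^{3\sqrt{\kappa w}}.\tag{2.4}$$

Put $w_i=2^iw_0$ and $W=\sqrt{\bar\epsilon N}$. Consider a point $x$ with $r(x)=\epsilon+t$ and $t>w_i\rho$. Then $\delta\le t/2$, so (2.1) yields
$$\mathbb P(\hat r(x)\le\epsilon+\delta)\le\exp\!\left(-\frac{Nt^2}{8(\bar\epsilon+t)}\right)\le\exp\!\left(-\frac{w_i\min\{w_i,W\}}{16}\right).$$

Let $F_i$ be the number of points of $\mathcal M(2w_i)\setminus\mathcal M(w_i)$ that pass the sample test. These sets and the event $\mathcal C_\Lambda$ are determined before the scenarios are drawn. Hence
$$\mathbb E[F_i\mathbf 1_{\mathcal C_\Lambda}]\le\min\{2^n,e^{3\sqrt{2\kappa w_i}}\}\,\exp\!\left(-\frac{w_i\min\{w_i,W\}}{16}\right).$$
If $w_i\le W$, we use $3\sqrt{2\kappa w_i}\le w_i^2/32$, which follows from $w_i^3\ge27^3\kappa$. If $w_i>W$, we use $n\le W^2/64\le w_iW/32$. Both $w_0$ and $W$ are at least $8\sqrt L$, so in either case
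$$\mathbb E[F_i\mathbf 1_{\mathcal C_\Lambda}]\le\exp\!\left(-\frac{w_i\min\{w_i,W\}}{32}\right)\le\gamma^{2^{i+1}}.$$
These bounds sum to at most $\gamma$ over $i\ge0$.

We now remove three events from $\mathcal C_\Lambda$:

- the failure event of Proposition 2.1;
- the event that some $F_i$ is positive;
- the event that $|\mathcal M(w_0)|$ exceeds the bound in (iii).

Each removal loses probability at most $\gamma$. For the third, this follows from (2.4) and Markov's inequality. On the remaining event, every rejected incumbent lies in $\mathcal M(w_0)$, and (i)–(iii) follow. ∎

We next show that $\mathcal C_\Lambda$ holds for most risk levels. The following is a form of the one-sided Hardy–Littlewood maximal inequality.

**Lemma 2.6.** *Let $f$ be a nonincreasing, right-continuous step function on $[t_0,\infty)$ with finitely many jumps and total decrease at most $n$. Then*
$$E=\{t:\ f(t)-f(t')>\Lambda(t'-t)\text{ for some }t'>t\}$$
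*has measure at most $n/\Lambda$.*

*Proof.* The witness $t'$ can always be taken to be a jump point. Let $t_1=\inf E$. Some jump point $t_1'>t_1$ is a witness for a sequence in $E$ that converges to $t_1$. By monotonicity, $f(t_1)-f(t_1')\ge\Lambda(t_1'-t_1)$.

Repeat the argument with $E\cap[t_1',\infty)$. After finitely many steps, $E$ is covered by disjoint intervals $[t_k,t_k')$ with $f(t_k)-f(t_k')\ge\Lambda(t_k'-t_k)$. Summing these inequalities proves the claim. ∎

**Theorem 2.7.** *In Model (S), let $\bar\epsilon N\ge64\max\{n,L\}$. There is a constant $C$, depending only on $\gamma$, such that all of the following hold with probability at least $1-4\gamma$.*

*(i) Algorithm 1 returns an optimal solution.*

*(ii) It rejects at most $C\sqrt K\exp(CK^{1/3})$ incumbents.*

*(iii) Its first incumbent has cost at most $v(\epsilon)$ and risk at most*
$$\epsilon+C\bar\epsilon\left[\Big(\frac\phi\theta\Big)^{1/3}\Big(\frac n{\bar\epsilon N}\Big)^{2/3}+\frac1{\sqrt{\bar\epsilon N}}\right].$$

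*Proof.* For each $b$, the costs of two binary points differ by at most $n$. Apply Lemma 2.6 to $v$ with $\Lambda=n/(\gamma\theta\bar\epsilon)$. This gives $\mathbb P(\mathcal C_\Lambda)\ge1-\gamma$.

In Proposition 2.5 we then have $\kappa=2\sqrt K/\gamma$. Consequently $w_0=O(1+K^{1/6})$ and $\kappa w_0=O(K^{1/2}+K^{2/3})$, with constants depending only on $\gamma$. The first estimate and $\rho=\bar\epsilon/\sqrt{\bar\epsilon N}$ give (iii). The second gives $O(\sqrt K)$ rejections if $K\le1$, and $\exp(O(K^{1/3}))$ rejections if $K\ge1$. This proves (ii). ∎

To respect a budget of $Q$ calls, we stop Algorithm 1 after $Q$ rejections and return the next incumbent without testing it. For $Q=0$, this is a single sample approximation.

**Corollary 2.8.** *In Model (S), let $0\le Q\le2^n$. There is a constant $C'$, depending only on $\gamma$, such that*
$$N\ge C'\,\frac{n^4\phi^2}{\theta^2\bar\epsilon\,\ln^3(Q+2)}$$
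*scenarios and $Q$ oracle calls yield an optimal solution with probability at least $1-4\gamma$.*

*Proof.* We have $\phi\ge1/2\ge\theta$ and $\ln(Q+2)\le2n$. Hence $\bar\epsilon N\ge C'n/8$, and Theorem 2.7 applies when $C'$ is large. Since $K\le\ln^3(Q+2)/C'$, the number of rejections is at most
$$\frac{C}{\sqrt{C'}}\,\ln^{3/2}(Q+2)\,(Q+2)^{C/C'^{1/3}}.$$
For large $C'$, this is less than $Q+1$ for every $Q\ge0$. ∎

## 3. A Matching Lower Bound for All Methods

An *$(N,Q)$-method* is given $\mathcal X$, $b$, $\epsilon$ and the parameters of Model (S). It sees $N$ scenarios, makes at most $Q$ adaptive oracle calls at arbitrary binary points, and returns a point of $\mathcal X$. It has no other access to the scenario distribution. It may randomize, and its computation is unlimited. We call the events *monotone* if $\mathcal B(x)\subseteq\mathcal B(x')$ whenever $x\le x'$.

**Theorem 3.1.** *There are universal constants $n_0,C_0,c_0>0$ with the following property. Let $n\ge n_0$, $2\le\phi\le2^{n/8}$ and $\theta,\bar\epsilon\in(0,1/2]$, and fix an $(N,Q)$-method.*

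*(i) Suppose that $Q\le2^{n/4000}$ and $K\ge C_0\ln^3(Q+2)$. Then there is an instance of Model (S), with nonnegative costs and monotone events, on which the method returns an optimal solution with probability at most $0.03$. The same holds if $\epsilon$ is any fixed number in $[(1-\theta)\bar\epsilon,\bar\epsilon)$.*

*(ii) Suppose that $Q=0$ and $C_0\le K\le n^3$. Then there is an instance of Model (S), with nonnegative costs and monotone events, on which, with probability at least $0.87$, the output has cost above $v(\epsilon)$ or risk above*
$$\epsilon+c_0\bar\epsilon\Big(\frac\phi\theta\Big)^{1/3}\Big(\frac n{\bar\epsilon N}\Big)^{2/3}.$$

The instance has two parts. The first is a counter that converts cost into reliability in about $n^2\phi/d^2$ equal steps of risk, for a parameter $d$. Pareto frontiers with order $n^2\phi$ points are known [7], but we also need equal spacing. The second part offers about $2^d$ nearly free choices, a few of which secretly save one step of the counter.

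*Proof.* We use an integer $d$ that satisfies
$$40\le d\le n/900,\qquad Q+1\le2^{d/4},\qquad K\ge2\cdot10^{11}d^3.\tag{3.1}$$
For (i), take $d=\max\{40,\lceil4\log_2(Q+1)\rceil\}$. For (ii), take $d=\lfloor(K/(2\cdot10^{11}))^{1/3}\rfloor$. Both choices satisfy (3.1) when $n_0$ and $C_0$ are large. Put
$$k=\lfloor n/8\rfloor\ge n/9,\qquad u=\frac{20d^2}{k\phi},\qquad h=\lceil8u\rceil,$$
$$J=\max\Big\{0,\Big\lfloor\log_2\frac1{8u}\Big\rfloor\Big\},\qquad R=2^J\Big\lfloor\frac kh\Big\rfloor .$$
Since $d\le k/100$, we have $u\le k/1000$. If $u\le1/8$, then $h=1$ and $1/(16u)\le2^J\le1/(8u)$. Otherwise $J=0$ and $8u\le h\le16u\le k$. In both cases
$$31\le\frac k{32u}\le R\le\frac k{8u}.\tag{3.2}$$

**Step 1: variables and costs.** All costs are independent and uniform on intervals of length $1/\phi$. There are three kinds of variables.

- There are $k$ *pairs* of variables, with costs in $[0,1/\phi]$. The set $\mathcal X$ requires exactly one variable from each pair. Such a choice is a *pattern* $s\in\{0,1\}^k$.
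- There are $k$ *coarse* variables, with costs in $[1/2,1/2+1/\phi]$.
- For $0\le i<J$, *digit group* $i$ has $\lceil(k/4)(3/4)^i\rceil$ variables, with costs in $[g_i,g_i+1/\phi]$, where $g_i=u(2^{i+1}-(3/2)^i)$.

We have $0<g_i\le1/8$, so all costs lie in $[0,1]$. Since $J\le\log_2(n\phi)$, we use at most $4k+J\le n$ variables. Any remaining variables have costs in $[0,1/\phi]$, are fixed to zero in $\mathcal X$, and do not affect the events.

Let $k(x)$ be the number of selected coarse variables. Let $\chi_i(x)=1$ if some variable in digit group $i$ is selected, and $\chi_i(x)=0$ otherwise. The *counter value* of $x$ is
$$2^J\lfloor k(x)/h\rfloor+\sum_{i<J}2^i\chi_i(x).$$
Its *level* $\ell(x)$ is the smaller of the counter value and $R$.

**Step 2: events.** Mark each pattern independently with probability $p=2^{-d}$, independently of $b$ and $\epsilon$. Put $\eta=\theta\bar\epsilon/R$.

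A scenario consists of a fair coin, a variable $U$ uniform on $[0,1]$, and one bit $\xi_s$ for each pattern, all independent. The bit $\xi_s$ has mean $\bar\epsilon-2\eta$ if $s$ is marked, and mean $\bar\epsilon$ otherwise. Let $x$ have pattern $s$. On heads, $\mathcal B(x)$ fails exactly when $U\le\bar\epsilon-2\eta\ell(x)$. On tails, it fails exactly when $\xi_s=1$. Thus
$$r(x)=\bar\epsilon-\eta\,\ell(x)-\eta\,\mathbf 1\{s\text{ is marked}\}.\tag{3.3}$$
A point of level $R$ has risk at most $(1-\theta)\bar\epsilon$, as Model (S) requires.

If $x$ selects both variables of some pair, let $\mathcal B(x)$ always hold. If it does not, and it selects neither variable of some pair, let $\mathcal B(x)$ always fail. The events are now defined and monotone on the whole cube.

**Step 3: each step of the counter costs at least $u/2$.** Let $g_i+e_i$ be the smallest cost in digit group $i$. Then
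$$\mathbb P\Big(e_i>\frac u4\Big(\frac32\Big)^i\Big)\le\exp\!\Big(-\frac{\phi ku}{16}\Big(\frac98\Big)^i\Big)\le\exp\!\big(-d^2(9/8)^i\big).$$
Except with probability $2e^{-d^2}$, therefore, $e_i\le(u/4)(3/2)^i$ for all $i$. Assume that this holds.

Let $c(\ell)$ be the least cost of coarse and digit variables that gives counter value $\ell$. Suppose that passing from $\ell$ to $\ell+1$ switches on digit $i$ and switches off all lower digits. We have $g_i-\sum_{j<i}g_j=u(3/2)^i$, and hence
$$c(\ell+1)-c(\ell)\ge u(3/2)^i-\sum_{j<i}e_j\ge u/2.$$

In the only other case, all digits are switched off and $h$ coarse variables are added. If $J=0$, the increase is at least $h/2\ge4u$. If $J\ge1$, the digits together cost at most $2^{J+1}u\le1/4$, so the increase is at least $1/4\ge u/2$.

**Step 4: the optimum uses a cheap marked pattern.** For $t\le1/\phi$, the two costs in a pair differ by at most $t$ with probability at least $\phi t$. Take $t=4d/(k\phi)$. The expected number of such pairs is at least $4d$. By the lower-tail bound in (2.1), there are at least $2d$ of them, except with probability $e^{-d/2}$.

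Varying the cheapest pattern on $2d$ such pairs produces $2^{2d}$ patterns. Each costs at most $2dt<u/2$ more than the cheapest one.

Let $\mathcal U$ be the set of the $2^{d+2}$ cheapest patterns. It depends only on $b$, and it contains a marked pattern except with probability $e^{-4}$. Suppose that it does, and let $s^*$ be the cheapest marked pattern. Then $s^*\in\mathcal U$, and $s^*$ costs less than $u/2$ more than the cheapest pattern.

Let $\ell^*=\lceil(\bar\epsilon-\epsilon)/\eta\rceil\in\{1,\dots,R\}$. By (3.3), a feasible point needs level at least $\ell^*$ if its pattern is unmarked, and level at least $\ell^*-1$ if its pattern is marked. By Step 3, the saving is at least $u/2$. Hence every optimal solution has pattern $s^*$, apart from cost ties, which have probability zero.

**Step 5: the method rarely finds a marked pattern in $\mathcal U$.** Give the method all the variables that make up its scenarios, and all the marks outside $\mathcal U$. This can only help it.

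For $s\in\mathcal U$, let $T_s$ be the likelihood ratio of the $N$ observations of $\xi_s$, for "marked" against "unmarked". Then
$$\mathbb E[T_s\mid s\text{ is marked}]=\left(1+\frac{4\eta^2}{\bar\epsilon(1-\bar\epsilon)}\right)^N\le\exp\!\left(\frac{8N\theta^2\bar\epsilon}{R^2}\right).$$
By (3.2), $R\ge k^2\phi/(640d^2)$. The exponent is therefore at most $8\cdot640^2\cdot9^4d^4/K$, which is at most $d/6$ by (3.1). So the expectation is at most $2^{d/4}$.

Since $p|\mathcal U|=4$, Markov's inequality and a union bound give
$$\mathbb P\big(\text{some marked }s\in\mathcal U\text{ has }T_s>2^{d/2}\big)\le4\cdot2^{-d/4}.\tag{3.4}$$

Now simulate the method, answering its oracle calls as if no pattern in $\mathcal U$ were marked. Let $\mathcal L$ be the set of patterns in $\mathcal U$ that it queries or returns, so that $|\mathcal L|\le Q+1$. If $\mathcal L$ contains no marked pattern, then the true run coincides with the simulation. In that case its output does not have a marked pattern from $\mathcal U$.

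The set $\mathcal L$ is determined by $b$, $\epsilon$, the scenarios, the marks outside $\mathcal U$ and the method's own random choices. Given these data, a pattern $s\in\mathcal U$ is marked with probability
$$\frac{pT_s}{1-p+pT_s}\le2pT_s.$$
The probability that $\mathcal L$ contains a marked pattern with $T_s\le2^{d/2}$ is thus at most $2(Q+1)2^{-d/2}\le2\cdot2^{-d/4}$.

Combining this with (3.4) and Steps 3 and 4, the method returns an optimal solution with probability at most
$$2e^{-d^2}+e^{-d/2}+e^{-4}+6\cdot2^{-d/4}<0.03.$$
This holds for each $\epsilon\in[(1-\theta)\bar\epsilon,\bar\epsilon)$, and hence also for uniform $\epsilon$. It is an average over the marks, so some fixed marking satisfies the same bound. This proves (i).

**Step 6: approximate feasibility.** By (3.3), the risks of all points of $\mathcal X$ lie on the grid $\bar\epsilon-\eta\mathbb Z$. For uniform $\epsilon$, the interval $(\epsilon,\epsilon+\eta/10]$ misses this grid with probability $0.9$. In that case an output with cost at most $v(\epsilon)$ and risk at most $\epsilon+\eta/10$ is optimal. For some fixed marking, such an output therefore has probability at most $0.13$.

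Finally, (3.2) and the choice of $d$ in case (ii) give
$$\eta\ge\frac{160\,d^2\theta\bar\epsilon}{k^2\phi}=\Omega\!\left(\frac{\theta\bar\epsilon K^{2/3}}{n^2\phi}\right)=\Omega\!\left(\bar\epsilon\Big(\frac\phi\theta\Big)^{1/3}\Big(\frac n{\bar\epsilon N}\Big)^{2/3}\right).$$
This proves (ii). ∎

**Remark 3.2.** Neither perturbation can be dropped from Model (S). Fix $\epsilon\in(0,1/2)$ and any $N$. Taking $\bar\epsilon=\epsilon/(1-\theta)$ with $\theta$ small makes $K$ arbitrarily large. At a fixed risk level, therefore, no finite sample size suffices for all instances, even with $2^{n/4000}$ oracle calls. Similarly, the choice $\phi=2^{n/8}$ shows that unrestricted costs require exponentially many scenarios or calls, even when $\epsilon$ is random.

## 4. An Application: Probabilistic Partial Set Covering at a Fixed Risk Level

In probabilistic partial set covering (PPSC) [17, 18], the vector $x$ selects among $n$ sets, and each of $m$ items is then covered or not, independently of the other items. The event $\mathcal B(x)$ is that at least $\tau$ items are covered. Here the risk level is usually prescribed, whereas the coverage probabilities are estimated. We therefore keep $\epsilon$ fixed and perturb the coverage probabilities through one common intensity $\lambda>0$.

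Let $q_i(x,\lambda)$ be the probability that item $i$ is uncovered. For the two models of [17], we set
$$q_i(x,\lambda)=\prod_{j=1}^n(1-a_{ji}x_j)^\lambda\qquad\text{(independent coverage)},$$
$$q_i(x,\lambda)=\max\Big\{0,\ 1-\lambda\sum_{j=1}^na_{ji}x_j\Big\}\qquad\text{(linear thresholds)}.$$
The value $\lambda=1$ gives the original models. Write $r_\lambda(x)$ for the risk at intensity $\lambda$. It is continuous and nonincreasing in $\lambda$.

The next lemma rests on a classical inequality of reliability theory [2, 5], whose short proof we include.

**Lemma 4.1.** *In both models, $r_{\lambda'}(x)\le r_\lambda(x)^{\lambda'/\lambda}$ whenever $\lambda'\ge\lambda$.*

*Proof.* Let $H(q)$ be the probability of an increasing event in independent bits with means $q_i$. We claim that $H(q^\alpha)\ge H(q)^\alpha$ for $0<\alpha\le1$, where the power of $q$ is taken coordinatewise.

Condition on the last bit, and let $A\ge B$ be the two conditional probabilities under $q$. By induction on the number of bits,
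$$H(q^\alpha)\ge q_m^\alpha A^\alpha+(1-q_m^\alpha)B^\alpha .$$
Concavity of $t^\alpha$ gives $(q_mA+(1-q_m)B)^\alpha-(q_mA)^\alpha\le B^\alpha-(q_mB)^\alpha$. This proves the claim.

Apply the claim to the event that more than $m-\tau$ items are uncovered, with $\alpha=\lambda/\lambda'$. We have $q_i(x,\lambda)\ge q_i(x,\lambda')^\alpha$. This is an equality for independent coverage, and it is Bernoulli's inequality for linear thresholds. Hence $r_\lambda(x)\ge r_{\lambda'}(x)^\alpha$. ∎

**Theorem 4.2.** *Consider PPSC under either model, with arbitrary $m$, $\tau$, coefficients $a_{ji}$ and deterministic constraints. Fix $\epsilon,\theta\in(0,1/2]$, and suppose that the problem is feasible at intensity $1-\theta$. Let $b$ be $\phi$-perturbed, and let $\lambda$ be uniform on $[1-\theta,1]$ and independent of $b$. Then the conclusions of Theorem 2.7 and Corollary 2.8 hold for the instance at intensity $\lambda$, with $\bar\epsilon=\epsilon$, the same conditions on $N$ and $Q$, and possibly larger constants.*

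*Proof.* Let $V(\lambda)$ be the optimal value at intensity $\lambda$ and risk level $\epsilon$. For each $b$, the function $V$ satisfies the hypotheses of Lemma 2.6 on $[1-\theta,\infty)$. With probability at least $1-\gamma$, therefore,
$$V(\lambda)-V(\lambda')\le\frac{n(\lambda'-\lambda)}{\gamma\theta}\qquad\text{for all }\lambda'>\lambda.\tag{4.1}$$
Assume (4.1), and let $v$ be the value function (1.1) at intensity $\lambda$.

For $0<t\le\epsilon/2$, put $\lambda'=\lambda\ln\epsilon/\ln(\epsilon+t)$. By Lemma 4.1, every $x$ with $r_\lambda(x)\le\epsilon+t$ has $r_{\lambda'}(x)\le\epsilon$. Thus $v(\epsilon+t)\ge V(\lambda')$. Moreover,
$$\lambda'-\lambda=\lambda\,\frac{\ln(1+t/\epsilon)}{\ln(1/(\epsilon+t))}\le\frac{t/\epsilon}{\ln(4/3)}\le\frac{4t}\epsilon .$$
It follows that $v(\epsilon)-v(\epsilon+t)\le\Lambda t$ with $\Lambda=4n/(\gamma\theta\epsilon)$. For $t>\epsilon/2$ the same inequality holds because $\Lambda t\ge n$.

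Hence $\mathbb P(\mathcal C_\Lambda)\ge1-\gamma$, and Proposition 2.5 applies with $\kappa=8\sqrt K/\gamma$. The remaining steps in the proofs of Theorem 2.7 and Corollary 2.8 are unchanged. ∎

Under these perturbations, one deterministic equivalent formulation with $O(n^4\phi^2/(\theta^2\epsilon))$ scenarios therefore solves the true problem exactly with any prescribed constant probability. The sample size does not depend on $m$ or $\tau$.

The proof uses the covering structure only through Lemma 4.1. It applies equally when $\mathcal B(x)$ is any increasing event in independently working arcs, and each arc's failure probability is raised to the power $\lambda$. Seed selection under independent cascades on a general network is one example. Exact evaluation of the risk is #P-hard there [18], but the case $Q=0$ needs no oracle.

## 5. Conclusions and Future Work

In Model (S), and within the ranges of Theorem 3.1, the resources needed for exact optimization are determined up to constants by
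$$N\ln^3(Q+2)\asymp\frac{n^4\phi^2}{\theta^2\bar\epsilon}.$$
Sampling followed by no-good cuts attains this trade-off once the sample risk level is slightly relaxed. The exponent three comes from two competing effects. A risk window of width $t$ contains $\exp(O(\sqrt t))$ competitive solutions, and the sample admits each with probability $\exp(-\Omega(t^2))$, where the other parameters are absorbed in the constants.

The results have three limitations. First, they do not bound the time needed to solve the sample problems. Second, the lower bound concerns distributions that are accessible only through scenarios and oracle values. It does not exclude better methods that use the explicit coefficients of PPSC. Third, we have not optimized the constants or tested the method computationally.

It would be useful to identify the structural properties of a chance constraint that allow polynomially many oracle calls to save a polynomial factor in the sample size. Theorem 3.1 shows that monotonicity is not enough. Another open question is whether Theorem 2.3 has a counterpart that gives a similar trade-off for mixed-integer decisions.

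## References

[1] R. P. Anstee, L. Rónyai, and A. Sali, *Shattering news*, Graphs Combin., 18 (2002).

[2] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*, Holt, Rinehart and Winston, 1975.

[3] R. Beier, H. Röglin, and B. Vöcking, *The smoothed number of Pareto optimal solutions in bicriteria integer optimization*, in Proc. IPCO, 2007.

[4] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006).

[5] Z. W. Birnbaum, J. D. Esary, and A. W. Marshall, *A stochastic characterization of wear-out for components and systems*, Ann. Math. Statist., 37 (1966).

[6] S. Borst, D. Dadush, S. Huiberts, and S. Tiwari, *On the integrality gap of binary integer programs with Gaussian data*, Math. Program., 197 (2023).

[7] T. Brunsch, N. Goyal, L. Rademacher, and H. Röglin, *Lower bounds for the average and smoothed number of Pareto-optima*, Theory Comput., 10 (2014).

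[8] A. Charnes, W. W. Cooper, and G. H. Symonds, *Cost horizons and certainty equivalents: An approach to stochastic programming of heating oil*, Management Sci., 4 (1958).

[9] S. S. Dey, Y. Dubey, and M. Molinaro, *Branch-and-bound solves random binary IPs in poly(n)-time*, Math. Program., 200 (2023).

[10] M. P. Friedlander, *Smoothed analysis of stability radii over 0/1 polytopes*, arXiv:2611.01584, 2026.

[11] A. J. Kleywegt, A. Shapiro, and T. Homem-de-Mello, *The sample average approximation method for stochastic discrete optimization*, SIAM J. Optim., 12 (2002).

[12] J. Luedtke and S. Ahmed, *A sample approximation approach for optimization with probabilistic constraints*, SIAM J. Optim., 19 (2008).

[13] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987).

[14] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, 1985.

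[15] H. Röglin and S.-H. Teng, *Smoothed analysis of multiobjective optimization*, in Proc. FOCS, 2009.

[16] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004).

[17] H.-H. Wu and S. Küçükyavuz, *Chance-constrained combinatorial optimization with a probability oracle and its application to probabilistic partial set covering*, arXiv:1708.02505, 2017.

[18] P. Zhang, W. Chen, X. Sun, Y. Wang, and J. Zhang, *Minimizing seed set selection with probabilistic coverage guarantee in a social network*, in Proc. KDD, 2014; arXiv:1402.5516.
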